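# The Minimax Rate of Simulation Optimization Under Dominating Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Tuo, and Zhang (2021) showed that a response surface with dominating mixed smoothness $m\in\{1,2\}$ on the $d$-dimensional cube can be maximized from $N$ noisy samples with an expected optimality gap of order $N^{-(2m-1)/(4m+2)}$, up to logarithmic factors. General results on kernel bandits improve the power of $N$ but leave the power of $\log N$ undetermined. We prove that the minimax rate is exactly $N^{-(2m-1)/(4m)}(\log N)^{(d-1)/2}$, for every real $m>1/2$ and every $d$. The noise needs only a bounded variance, and our bounds match uniformly over the noise level. The optimal algorithm splits a sparse grid expansion into a bounded number of bands, screens them with sequential tests at random locations, and refines the few cells that respond. We also prove that any design fixed in advance needs a budget larger by a factor of order $\log N$.

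## 1. Introduction

A simulation optimization (SO) algorithm must recommend a decision after seeing a limited number of noisy evaluations of an unknown response surface. Under isotropic smoothness assumptions, the exponent in the best possible convergence rate shrinks to zero as the number of decision variables grows. Structural assumptions that prevent this are therefore of much interest.

Ding, Tuo, and Zhang (2021) proposed dominating mixed smoothness as such an assumption. Their algorithm, KEIBS, combines sparse grids, Brownian field kernels, and expected improvement. With $N$ noisy samples, they bound its expected optimality gap by $\widetilde O(N^{-1/6})$ for smoothness $m=1$ and by $\widetilde O(N^{-3/10})$ for $m=2$. Neither power of $N$ depends on the dimension $d$, which enters through the power of $\log N$. They close by asking for a minimax lower bound that would show whether their rates are tight.

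We answer this question up to a constant factor. In particular, we identify the power of $\log N$, which measures the true effect of the dimension on the rate.

### 1.1. Main Contributions

Our principal result is that, for every real $m>1/2$, every $d\ge1$, and every noise variance $0\le\sigma^2\le N$, the minimax expected optimality gap over the unit ball of the mixed Sobolev space is of order

$$
\rho(N,\sigma):=\Big(\frac{\sigma^2}{N}\Big)^{\frac{2m-1}{4m}}\Big(\log\frac{eN}{\sigma^2}\Big)^{\frac{d-1}{2}}+N^{-\frac{2m-1}{2}}\,(\log eN)^{(d-1)(1-m)_+}. \tag{1}
$$

The first term is read as zero when $\sigma=0$, and it dominates asymptotically for fixed $\sigma>0$. For $m=1$ and $m=2$, the noisy rates are $N^{-1/4}(\log N)^{(d-1)/2}$ and $N^{-3/8}(\log N)^{(d-1)/2}$. The sub-Gaussian noise assumption of Ding et al. is relaxed to a variance bound.

Second, we find the exact rate for designs that are fixed before sampling starts. It is slower by the factor $(\log N)^{(2m-1)/(4m)}$, so sequential sampling is necessary for optimality. We also find the exact order of the budget needed to guarantee a prescribed gap with prescribed probability.

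Third, we prove an inequality that bounds the supremum of a function with mixed smoothness through the volumes of its level sets (Proposition 2). It is the step that allows a sequential search to succeed in several dimensions without logarithmic loss.

### 1.2. Related Work

The best available bounds for the noisy problem come from kernel bandits. Vakili et al. (2021) show that maximum variance reduction has a gap of order $\sqrt{\gamma_N\log N/N}$ under a discretization condition, where $\gamma_N$ is the maximal information gain. Camilleri et al. (2021) obtain related bounds by experimental design. Ma and Scarlett (2026), generalizing Scarlett et al. (2017), prove a cumulative regret lower bound in terms of an effective dimension for general kernels. Their general upper bound leaves a gap of at least $\sqrt{\log N}$. They close it for certain isotropic kernels of low smoothness by discretizing the domain, which in our setting would bring back the curse of dimensionality.

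The effective dimension of our class under uniform sampling has order $N^{1/(2m)}(\log N)^{d-1}$. These upper bounds therefore yield at best $N^{-(2m-1)/(4m)}(\log N)^{d/2}$. The power of $N$ in (1) should be credited to this literature, and our noisy lower bound uses the same change of measure as Ma and Scarlett (2026). Our main contribution is the matching upper bound. It cannot come from a sharper analysis of maximum variance reduction, because that design does not depend on the observations (see Theorem 3).

For noise-free samples, sparse grids were used in global optimization by Novak and Ritter (1996). Deterministic optimization over a convex symmetric class is as hard as uniform recovery (Novak 1988, Krieg 2026). On the periodic mixed Sobolev class, the optimal deterministic recovery error has order $N^{-m+1/2}(\log N)^{m(d-1)}$ (Temlyakov 1993, Krieg et al. 2023). The endpoint $\sigma=0$ of (1) is smaller for $d\ge2$ because our algorithm is randomized.

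Several of our tools are borrowed.

- Hierarchical expansions and the combination formula originate with Smolyak (1963); see Bungartz and Griebel (2004) and Dũng et al. (2018).
- Saving a logarithm by discarding candidates early is the idea of median elimination (Even-Dar et al. 2006), distilled sensing (Haupt et al. 2011), and sequential thresholding (Malloy and Nowak 2014).
- Heinrich (2023) probes the rows of a matrix at random and then reads the heavy rows completely. Our cells play the role of his rows.
- Trading the number of probes against their precision on a geometric scale is Levin's work investment strategy (see Goldreich 2017).
- Medians of means go back to Nemirovsky and Yudin (1983).

Section 2 states the problem. Sections 3 and 4 develop our two tools, bands and level sets. Section 5 describes the algorithm, Section 6 gives the convergence rates, and Section 7 concludes. All proofs are in the supplemental material that follows the references.

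## 2. Problem Formulation

Let $\mathscr X=(0,1)^d$ and let $f:\mathscr X\to\mathbb R$ be the response surface. An algorithm takes at most $N$ samples and returns a point $\widehat x_N\in\mathscr X$. Each design point may depend on earlier samples and on internal randomization. The optimality gap is

$$\operatorname{gap}_N=\sup_{x\in\mathscr X}f(x)-f(\widehat x_N).$$

**Assumption 1.** Given the past, a sample $y(x)$ is drawn from a distribution that depends only on $x$, has mean $f(x)$, and has variance at most $\sigma^2$.

Throughout, $m>1/2$ and
$$s=m-\tfrac12,\qquad r=\lfloor m\rfloor+1.$$
Unless stated otherwise, the positive constants $c,C,C_1,\dots$ and those implicit in $\asymp$ depend only on $m$ and $d$. We write $\|g\|_A=\sup_A|g|$ and $\|g\|_\infty=\|g\|_{\mathscr X}$. For $l\in\mathbb N_0^d$, we put $|l|=\sum_jl_j$. Inequalities between multi-indices are componentwise.

### 2.1. Function Spaces

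**Definition 1.** For $F\in L^2(\mathbb R^d)$ with unitary Fourier transform $\mathcal FF$, let
$$\|F\|_{(m)}^2=\int_{\mathbb R^d}\prod_{j=1}^d(1+\xi_j^2)^m\,|\mathcal FF(\xi)|^2\,d\xi .$$
The space $\mathscr H^m_{\rm mix}$ consists of the restrictions to $\mathscr X$ of continuous functions $F$ with $\|F\|_{(m)}<\infty$. Its norm $\|f\|$ is the infimum of $\|F\|_{(m)}$ over all extensions $F$ of $f$.

This is the $d$-fold Hilbert tensor power of the Sobolev space $H^m(0,1)$. Up to equivalent norms, it is the reproducing kernel Hilbert space of a product of Matérn kernels of smoothness $s$, and for $m=1$ it is that of a Brownian field kernel. Ding et al. display only the highest mixed derivative in their norm. That expression vanishes on every function of fewer than $d$ variables, so we use the full norm, as their identification with the kernel space requires.

The Cauchy–Schwarz inequality in the Fourier domain gives, with $\zeta=\min(s,1)/2$,
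$$\|f\|_\infty\le C\|f\|,\qquad |f(x)-f(x')|\le C\|f\|\,|x-x'|^{\zeta}. \tag{2}$$

Let $\mathcal R(N,\sigma)$ be the infimum over algorithms of the supremum of $\mathbb E[\operatorname{gap}_N]$ over $\|f\|\le1$ and all noise satisfying Assumption 1. By scaling, the corresponding quantity for a ball of radius $L$ is $L\,\mathcal R(N,\sigma/L)$.

### 2.2. Two Obstacles to the Exact Rate

The first obstacle is multiplicity. A fixed design must control the noise at polynomially many candidate locations, which costs a factor $\log N$ in the budget. With finitely many unrelated alternatives, sequential elimination removes this factor.

The second obstacle is specific to mixed smoothness. A peak can be assembled from $G$ ridges of equal volume and different shapes that cross at one point. On much of its support, such a function is only about $1/G$ of its height, and $G$ can range from $1$ to order $(\log N)^{d-1}$. The search must therefore look for tall narrow signals and faint wide ones simultaneously. It must also reach the summit after finding only a faint response elsewhere on a ridge.

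## 3. Sparse Grids in Bands

### 3.1. Hierarchical Expansion

The dyadic intervals of level $k\ge0$ are $[i2^{-k},(i+1)2^{-k})\cap(0,1)$ for $0\le i<2^k$. Each carries the $r$ *nodes* $(i+(p-\frac12)/r)2^{-k}$, $p=1,\dots,r$. Let $P_k$ interpolate a function at these nodes by a polynomial of degree less than $r$ on each interval, and let $P_{-1}=0$.

For $l\in\mathbb N_0^d$, let $\mathcal D_l$ be the partition of $\mathscr X$ into products of dyadic intervals of levels $l_1,\dots,l_d$. Each box carries $r^d$ product nodes. Let $\mathcal P_l$ be the space of functions that, on every box of $\mathcal D_l$, are polynomials of degree less than $r$ in each variable. On any box, such a function is bounded by $C$ times its largest absolute value at the nodes of that box. Define
$$\Delta_l=\bigotimes_{j=1}^d(P_{l_j}-P_{l_j-1}),\qquad\text{so that }\Delta_lf\in\mathcal P_l.$$

Estimates of the following kind are standard in sparse grid theory. We include a proof for completeness.

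**Proposition 1.** *If $f\in\mathscr H^m_{\rm mix}$, then $f=\sum_l\Delta_lf$ absolutely and uniformly, and*
$$\sum_{l}2^{2s|l|}\sum_{R\in\mathcal D_l}\|\Delta_lf\|_R^2\le C\|f\|^2.$$

Fix a resolution $n\ge1$ and put
$$M=n^{d-1},\qquad \epsilon_n=2^{-sn}M^{1/2}.$$
At most $(k+1)^{d-1}$ multi-indices satisfy $|l|=k$. Hence, for every integer $t\le n$, including negative ones,
$$\sum_{|l|>t}2^{-2s|l|}\le CM2^{-2st}. \tag{3}$$

### 3.2. Bands and Cells

Let $h=\lfloor n/(8m(d+1))\rfloor$, with $n$ large enough that $h\ge1$. Let
$$\mathcal A=\{a\in(h\mathbb N_0)^d:|a|\le n\},\qquad \Lambda_a=a+\{0,\dots,h-1\}^d.$$
The *band* with index $a$ is
$$f_a=\sum_{l\in\Lambda_a}\Delta_lf=\bigotimes_{j=1}^d(P_{a_j+h-1}-P_{a_j-1})f, \tag{4}$$
and its *cells* are the boxes of $\mathcal D_a$. Bands have three useful properties.

First, there are only $|\mathcal A|\le(1+n/h)^d\le C$ of them. They cover every $l$ with $|l|\le n$, so Proposition 1, (3), and the Cauchy–Schwarz inequality give
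$$\Big\|f-\sum_{a\in\mathcal A}f_a\Big\|_\infty\le C\epsilon_n\|f\|. \tag{5}$$

Second, a band is cheap to evaluate. By (4), $f_a(z)$ is a linear combination of at most $(2r)^d$ values of $f$. The absolute values of the coefficients sum to at most a constant $W=W(m,d)$.

Third, a cell is cheap to reconstruct. We have $f_a\in\mathcal P_{a^+}$ for $a^+=a+(h-1,\dots,h-1)$. On one cell, $f_a$ is therefore determined by its values at no more than $r^d2^{dh}$ nodes.

## 4. Level Sets

Define thresholds and numbers of probes by
$$\theta_q=\frac{2^q\epsilon_n}{M},\qquad K_q=3^q\Big\lceil\frac{2^n}{M}\Big\rceil,\qquad q=0,\dots,J, \tag{6}$$
where $J$ is the least nonnegative integer with $3^J\ge M^{1-1/(2s)}$.

**Proposition 2 (Level Set Inequality).** *Let $g=\sum_lg_l$ with $g_l\in\mathcal P_l$ and $B^2:=\sum_l2^{2s|l|}\|g_l\|_\infty^2<\infty$. Put*
$$\kappa=\max_{0\le q\le J}K_q\operatorname{vol}\{z\in\mathscr X:|g(z)|>\theta_q\}.$$
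*Then*
$$\|g\|_\infty\le C\epsilon_n\big[1+B(1+\kappa)^s\big].$$

If $K_q$ uniform points are drawn for each threshold, $\kappa$ is the largest expected number of points at which $|g|$ exceeds the corresponding threshold. The inequality says that a function which is likely to escape all these probes is uniformly small. It is related in spirit to the Remez inequalities of Temlyakov and Tikhonov (2017) for hyperbolic cross polynomials.

The ratio 3 in (6) is chosen to lie between 2 and 4. The proof of Proposition 2 needs $\theta_q/K_q$ to decay geometrically, and the budget needs $K_q/\theta_q^2$ to do the same.

## 5. Algorithm

### 5.1. Structure

Call a band *coarse* if $|a|\le n-(d+1)h$, and *fine* otherwise. The algorithm has three stages.

*Stage 1.* Reconstruct every coarse band from a batch of samples.

*Stage 2.* Test each fine band at random points, and flag the cells in which a test responds.

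*Stage 3.* Reconstruct the flagged cells, and estimate the fine bands by zero elsewhere.

### 5.2. Details

Let $U=\lceil(s+1)n\rceil$. All medians are lower medians. We use three subroutines, always with fresh samples.

**Reading.** A reading of $f_a(z)$ at tolerance $\theta$ evaluates (4) after replacing each required value of $f$ by the mean of $1+\lfloor1024W^2\sigma^2/\theta^2\rfloor$ samples. It costs at most $C(1+\sigma^2/\theta^2)$ samples. It is unbiased with variance at most $\theta^2/1024$, so its error exceeds $\theta/4$ with probability at most $1/64$.

**Testing.** A test of $f_a(z)$ at threshold $\theta$ takes readings at tolerance $\theta$, one at a time. It *rejects* as soon as the median of the readings so far has absolute value at most $\theta/2$. It *accepts* if it has not rejected after $U$ readings.

**Resolving.** To resolve a cell $Q\in\mathcal D_a$, take the median of $U$ readings at tolerance $\epsilon_n$ at each node of $\mathcal D_{a^+}$ in $Q$. On $Q$, let $\widehat f_a$ be the interpolant of these medians in $\mathcal P_{a^+}$.

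> **Algorithm 1 (Banded screening at resolution $n$).**
>
> 1. Resolve all cells of all coarse bands.
> 2. For each fine band $a$ and each $q=0,\dots,J$, draw $K_q$ independent uniform points in $\mathscr X$. Test $f_a$ at each of them at threshold $\theta_q$. When a test accepts, flag the cell of $\mathcal D_a$ containing its point. Abort if the tests for some pair $(a,q)$ request more than $3K_q$ readings, or if more than $2^{n/2}$ cells of one band are flagged.
> 3. Resolve all flagged cells. Set $\widehat f_a=0$ on the other cells of each fine band.
>
> Let $\widehat f=\sum_{a\in\mathcal A}\widehat f_a$, or $\widehat f=0$ after an abort. Return any $\widehat x_N$ with $\widehat f(\widehat x_N)\ge\sup\widehat f-\epsilon_n$.

**Proposition 3.** *There are constants $n_0$ and $C_1$ such that, under Assumption 1, the following hold for all $n\ge n_0$.*

*(i) Algorithm 1 never takes more than $C_1\mathcal N_n$ samples, where*
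$$\mathcal N_n=\sigma^22^{2mn}+2^nM^{-\beta},\qquad\beta=\min\{1,1/(2s)\}.$$

*(ii) If $\|f\|\le2^{n/16}$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2^{-sn}$ and*
$$\mathbb E\big[\|f-\widehat f\|_\infty\mathbf 1_{\mathcal G}\big]\le C(1+\|f\|)\epsilon_n.$$

Given a budget $N$, we run Algorithm 1 with the largest $n\ge n_0$ such that $C_1\mathcal N_n\le N$. If there is no such $n$, we return an arbitrary point.

## 6. Asymptotic Analysis

### 6.1. The Minimax Rate

A cell is missed in Stage 2 with probability at most $\exp(-\kappa/2)$, where $\kappa$ is its level set parameter. By Proposition 2, the damage from missing it grows only polynomially in $\kappa$. The squared norms $B^2$ of the cells are summable by Proposition 1, so the errors from missed cells can be combined without any factor depending on their number.

**Theorem 1.** *Suppose that Assumption 1 holds, $N\ge1$, and $0\le\sigma^2\le N$. For every $f$ with $\|f\|\le1$, Algorithm 1 satisfies*
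$$\mathbb E[\operatorname{gap}_N]\le C\rho(N,\sigma).$$
*For any fixed $f\in\mathscr H^m_{\rm mix}$ and fixed $\sigma$, it satisfies $\mathbb E[\operatorname{gap}_N]\le C(1+\|f\|)\rho(N,\sigma)$ for all sufficiently large $N$.*

For the converse, we hide a peak of the kind described in Section 2.2 at a random location.

**Theorem 2.** *Let $N\ge1$ and $0\le\sigma^2\le N$, and let the noise be independent $\mathsf{Normal}(0,\sigma^2)$. For every algorithm there is an $f$ with $\|f\|\le1$ and $\mathbb E[\operatorname{gap}_N]\ge c\rho(N,\sigma)$. Consequently,*
$$\mathcal R(N,\sigma)\asymp\rho(N,\sigma).$$

### 6.2. Designs Fixed in Advance

Call an algorithm *one-shot* if it chooses all its design points, possibly at random, before seeing any sample. Let $\mathcal R^{\rm one}(N,\sigma)$ be the minimax gap among such algorithms.

**Theorem 3.** *Fix $\sigma>0$. As $N\to\infty$, with constants that may also depend on $\sigma$,*
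$$\mathcal R^{\rm one}(N,\sigma)\asymp\Big(\frac{\log N}{N}\Big)^{\frac{2m-1}{4m}}(\log N)^{\frac{d-1}{2}}.$$

### 6.3. Fixed Confidence

**Theorem 4.** *Fix $\sigma>0$. There is an $\eta_0=\eta_0(m,d,\sigma)>0$ such that the following holds for $0<\eta\le\eta_0$ and $0<\delta\le1/8$. The least budget with which some algorithm guarantees $\mathbb P(\operatorname{gap}_N>\eta)\le\delta$, for all $\|f\|\le1$ and all noise satisfying Assumption 1, is of order*
$$\sigma^2\,\eta^{-\frac{4m}{2m-1}}\Big(\log\frac1\eta\Big)^{\frac{2m(d-1)}{2m-1}}\log\frac1\delta .$$

### 6.4. Summary of Convergence Rates

The table compares the four bounds of Ding et al. with the minimax rates. The noise level is fixed.

| $m$ | Noise | Ding et al. (2021) | Minimax rate |
|---|---|---|---|
| 1 | Yes | $N^{-1/6}(\log N)^{(11d-10)/12}$ | $N^{-1/4}(\log N)^{(d-1)/2}$ |
| 2 | Yes | $N^{-3/10}(\log N)^{(24d-21)/20}$ | $N^{-3/8}(\log N)^{(d-1)/2}$ |
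| 1 | No | $N^{-1/2}(\log N)^{3(d-1)/2}$ | $N^{-1/2}$ |
| 2 | No | $N^{-3/2}(\log N)^{5(d-1)/2}$ | $N^{-3/2}$ |

## 7. Concluding Remarks

We have determined the minimax optimality gap under dominating mixed smoothness, up to constants depending on $m$ and $d$. With noisy samples, each additional dimension multiplies the rate by exactly $\sqrt{\log N}$, whatever the smoothness. Attaining this rate requires sequential sampling.

Our results count samples for fixed $d$. The constants and the threshold $n_0$ grow rapidly with $d$, and we do not analyze the cost of maximizing $\widehat f$. We therefore make no claim that Algorithm 1 outperforms KEIBS at practical budgets. It also takes $m$ and $\sigma$ as inputs. Whether an expected improvement rule can attain (1) is a natural next question.

## References

Bungartz H-J, Griebel M (2004) Sparse grids. *Acta Numerica* 13:147–269.

Camilleri R, Jamieson K, Katz-Samuels J (2021) High-dimensional experimental design and kernel bandits. *Proc. 38th Internat. Conf. Machine Learning*.

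Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields and sparse grids. arXiv:2107.08595.

Dũng D, Temlyakov V, Ullrich T (2018) *Hyperbolic Cross Approximation* (Birkhäuser).

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learning Res.* 7:1079–1105.

Goldreich O (2017) *Introduction to Property Testing* (Cambridge University Press).

Haupt J, Castro RM, Nowak R (2011) Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57(9).

Heinrich S (2023) Randomized complexity of vector-valued approximation. arXiv:2306.13697.

Krieg D (2026) Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.

Krieg D, Pozharska K, Ullrich M, Ullrich T (2023) Sampling recovery in $L_2$ and other norms. arXiv:2305.07539.

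Ma C, Scarlett J (2026) A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Malloy ML, Nowak RD (2014) Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60(12).

Nemirovsky AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Novak E (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis* (Springer).

Novak E, Ritter K (1996) Global optimization using hyperbolic cross points. *State of the Art in Global Optimization* (Kluwer).

Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *Proc. 30th Conf. Learning Theory*, 1723–1742.

Smolyak SA (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4:240–243.

Temlyakov VN (1993) On approximate recovery of functions with bounded mixed derivative. *J. Complexity* 9:41–59.

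Temlyakov V, Tikhonov S (2017) Remez-type inequalities for the hyperbolic cross polynomials. *Constructive Approximation* 46.

Vakili S, Bouziani N, Jalali S, Bernacchia A, Shiu D (2021) Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262.

---

# Supplemental Material

## EC.1. Grid-based Expansions

### EC.1.1. Proof of Proposition 1

First let $d=1$. For a smooth function $u$ on an interval $I$,
$$\|u\|_I^2\le|I|^{-1}\int_I|u|^2+2\int_I|u||u'|.$$
If $\mathcal Fu$ is supported in $[-2^\nu,2^\nu]$, summing over intervals gives
$$\sum_{I\in\mathcal D_k}\|u\|_I^2\le(2^k+2^{\nu+1})\|u\|_{L^2(\mathbb R)}^2. \tag{EC.1}$$

Let $I\in\mathcal D_k$, $k\ge1$, have parent $I'$. The operator $\Delta_k$ annihilates polynomials of degree less than $r$, so Taylor's theorem gives
$$\|\Delta_ku\|_I\le C\min\{\|u\|_{I'},\,2^{-kr}\|u^{(r)}\|_{I'}\}. \tag{EC.2}$$
The first of these bounds also holds for $k=0$, with $I'=(0,1)$.

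Write $F=\sum_{\nu\ge0}F_\nu$ by restricting $\mathcal FF$ to $|\xi|\le1$ for $\nu=0$, and to $2^{\nu-1}<|\xi|\le2^\nu$ for $\nu\ge1$. The series converges uniformly because $m>1/2$. The numbers $b_\nu=2^{m\nu}\|F_\nu\|_{L^2}$ satisfy $\sum_\nu b_\nu^2\le C\|F\|_{(m)}^2$.

Use the first bound in (EC.2) when $\nu\ge k$ and the second when $\nu<k$. Applying (EC.1) to $F_\nu$ and $F_\nu^{(r)}$, respectively, we obtain
$$
2^{sk}\Big(\sum_{I\in\mathcal D_k}\|\Delta_kF_\nu\|_I^2\Big)^{1/2}\le
\begin{cases}C2^{-s(\nu-k)}b_\nu,&\nu\ge k,\\ C2^{-(r-m)(k-\nu)}b_\nu,&\nu<k.\end{cases}
$$
Both $s$ and $r-m$ are positive. By Young's convolution inequality, the map
$$F\mapsto\big(2^{sk}\Delta_kF(z)\big)_{k\ge0,\ z\text{ a node of level }k}$$
is bounded from $H^m(\mathbb R)$ to $\ell^2$.

Its $d$-fold tensor power is then bounded with respect to the norm $\|\cdot\|_{(m)}$ on $\mathbb R^d$. The coordinates of this tensor power are $2^{s|l|}\Delta_lF(z)$, where $z$ is a node of $\mathcal D_l$. Indeed, this holds for product functions and extends by continuity. Since $\|\Delta_lF\|_R$ is controlled by the values at the nodes of $R$, taking the infimum over extensions proves the stated inequality.

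The Cauchy–Schwarz inequality now gives $\sum_l\|\Delta_lf\|_\infty<\infty$. The partial sum over $\{0,\dots,k\}^d$ equals $P_k^{\otimes d}f$, which converges uniformly to $f$ by (2). ∎

### EC.1.2. A Random Expansion Around a Point

We need a second expansion, whose nodes are random and lie in disjoint boxes. Fix $x\in\mathscr X$. Let $I_{j,k}$ be the dyadic interval of level $k$ containing $x_j$, and put
$$V_{j,k}=I_{j,k}\setminus I_{j,k+1},\qquad V_l=\prod_{j=1}^dV_{j,l_j}.$$
The boxes $V_l$, $l\in\mathbb N_0^d$, are **pairwise disjoint**, and $\operatorname{vol}V_l=2^{-|l|-d}$.

Let $\omega$ be uniform on $(0,1)^d$. In $V_{j,k}$, place the nodes
$$\inf V_{j,k}+2^{-k-1}(p-1+\omega_j)/r,\qquad p=1,\dots,r.$$
Let $\pi_{j,k}u$ be the value at $x_j$ of the polynomial of degree less than $r$ that interpolates $u$ at these nodes, and let $\pi_{j,-1}=0$. The nodes have spacing $2^{-k-1}/r$ and lie within $2^{-k}$ of $x_j$. Each Lagrange weight is therefore at most $(2r)^{r-1}$ in absolute value. Define
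$$\pi_l=\bigotimes_j\pi_{j,l_j},\qquad\lambda_l=\bigotimes_j(\pi_{j,l_j}-\pi_{j,l_j-1}).$$

Let $Z_l$ be the set of nodes of $\pi_l$. Each is uniform on one of $r^d$ congruent boxes that partition $V_l$. Thus, for measurable $\varphi\ge0$,
$$\mathbb E_\omega\sum_{z\in Z_l}\varphi(z)=(2r)^d\,2^{|l|}\int_{V_l}\varphi. \tag{EC.3}$$

**Lemma EC.1.** *Let $g$ and $B$ be as in Proposition 2. For every $\omega$,*
$$g(x)=\sum_l\lambda_lg,\qquad\sum_l2^{2s|l|}|\lambda_lg|^2\le CB^2. \tag{EC.4}$$
*Moreover, for each integer $t$ there are coefficients $|c_l|\le2^d$, independent of $\omega$, with*
$$\sum_{|l|\le t}\lambda_l=\sum_{t-d<|l|\le t}c_l\pi_l. \tag{EC.5}$$

*Proof.* Suppose that $l'_j<l_j$. As a function of its $j$th variable, $g_{l'}$ is a polynomial of degree less than $r$ on $I_{j,l_j-1}$. Both $\pi_{j,l_j}$ and $\pi_{j,l_j-1}$ return its value at $x_j$, so $\lambda_lg_{l'}=0$. It follows that
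$$2^{s|l|}\sum_{l'}|\lambda_lg_{l'}|\le C\sum_{l'\ge l}2^{-s|l'-l|}\,2^{s|l'|}\|g_{l'}\|_\infty.$$
By Young's inequality, the left side has $\ell^2$ norm at most $CB$ as a sequence in $l$. This proves the bound in (EC.4), and also that $\sum_{l,l'}|\lambda_lg_{l'}|<\infty$. Telescoping gives $\sum_{l\le l'}\lambda_lg_{l'}=\pi_{l'}g_{l'}=g_{l'}(x)$, and summing over $l'$ proves the identity in (EC.4).

The coefficient of $\pi_l$ on the left of (EC.5) is the sum of $(-1)^{|b|}$ over $b\in\{0,1\}^d$ with $|l|+|b|\le t$. It vanishes unless $t-d<|l|\le t$. ∎

## EC.2. Proof of Proposition 2

Fix $x\in\mathscr X$. Put $\mu_q=\operatorname{vol}\{|g|>\theta_q\}$ and $t=n-\lceil\log_2(1+\kappa)\rceil$. Since $\mu_q\le\kappa/K_q$, we have
$$2^t\mu_q\le3^{-q}M\quad(0\le q\le J),\qquad M^{1/2}2^{-st}\le C\epsilon_n(1+\kappa)^s. \tag{EC.6}$$

Let $\Omega=\{|g|>\theta_J\}$ and $\bar g=g\mathbf 1_{\Omega^c}$. Let $\mathcal L$ be the random set of indices $l$ with $|l|\le t$ for which some node used by $\lambda_l$ lies in $\Omega$. For all other $l$ with $|l|\le t$, we have $\lambda_lg=\lambda_l\bar g$. Hence (EC.4) gives, for every $\omega$,
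$$
g(x)=\underbrace{\sum_{|l|\le t}\lambda_l\bar g}_{T_1}-\underbrace{\sum_{l\in\mathcal L}\lambda_l\bar g}_{T_2}+\underbrace{\sum_{l\in\mathcal L}\lambda_lg}_{T_3}+\underbrace{\sum_{|l|>t}\lambda_lg}_{T_4}.
$$
If $t<0$, the first three sums are empty.

**Choice of $\omega$ and the term $T_1$.** Pointwise,
$$|\bar g|\le\theta_0+\sum_{q<J}\theta_{q+1}\mathbf 1\{|g|>\theta_q\}.$$
The right side of (EC.5) has at most $CM$ terms. Using (EC.3), the disjointness of the boxes $V_l$, and (EC.6), we find
$$
\mathbb E_\omega|T_1|\le CM\theta_0+C\sum_{q<J}\theta_{q+1}2^t\mu_q\le CM\theta_0\Big(1+\sum_{q\ge0}(2/3)^q\Big)\le C\epsilon_n.
$$

Next let $S=\sum_{l\in\mathcal L}2^{-|l|}$. The nodes of $\lambda_l$ lie in the sets $Z_{l-b}$ with $b\in\{0,1\}^d$ and $b\le l$. By (EC.3),
$$\mathbb P_\omega(l\in\mathcal L)\le C2^{|l|}\sum_b\operatorname{vol}(\Omega\cap V_{l-b}).$$
Disjointness then gives $\mathbb E_\omega S\le C\mu_J$.

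By Markov's inequality, each of $|T_1|$ and $S$ exceeds three times its mean with probability at most $1/3$. We can therefore fix an $\omega$ for which
$$|T_1|\le C\epsilon_n,\qquad S\le C\mu_J.$$

**The term $T_2$.** By (EC.6), $|\mathcal L|\le2^tS\le C3^{-J}M$. Since $|\bar g|\le\theta_J$,
$$|T_2|\le C\theta_J3^{-J}M\le C\epsilon_n.$$

**The term $T_4$.** The Cauchy–Schwarz inequality, (EC.4), (3), and (EC.6) give
$$|T_4|\le CBM^{1/2}2^{-st}\le CB\epsilon_n(1+\kappa)^s.$$

**The term $T_3$.** In the same way, $T_3^2\le CB^2\sum_{l\in\mathcal L}2^{-2s|l|}$. The definition of $J$ gives $K_J\ge2^nM^{-1/(2s)}=\epsilon_n^{-1/s}$. If $2s\ge1$, then
$$\sum_{l\in\mathcal L}2^{-2s|l|}\le S^{2s}\le C(\kappa/K_J)^{2s}\le C\epsilon_n^2\kappa^{2s}.$$
If $2s<1$, then (EC.6) gives
$$\sum_{l\in\mathcal L}2^{-2s|l|}\le2^{(1-2s)t}S\le CM2^{-2st}\le C\epsilon_n^2(1+\kappa)^{2s}.$$
In both cases $|T_3|\le CB\epsilon_n(1+\kappa)^s$. No constant depends on $x$, so adding the four bounds completes the proof. ∎

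## EC.3. Upper Bounds

We repeatedly use the following fact. If each of $u$ independent trials fails with probability at most $1/64$, then
$$\mathbb P(\text{at least }u/2\text{ trials fail})\le2^u64^{-u/2}=4^{-u}. \tag{EC.7}$$
In particular, the median of $u$ readings at tolerance $\theta$ has error greater than $\theta/4$ with probability at most $4^{-u}$.

**Lemma EC.2.** *Consider a test of $f_a(z)$ at threshold $\theta$.*

*(i) If $|f_a(z)|>\theta$, it accepts with probability at least $2/3$.*

*(ii) If $|f_a(z)|\le\theta/4$, it accepts with probability at most $4^{-U}$, and its expected number of readings is at most $4/3$.*

*Proof.* In case (i), rejection requires some running median to have error greater than $\theta/4$. This has probability at most $\sum_{u\ge1}4^{-u}=1/3$. In case (ii), surviving the $u$th reading requires the $u$th median to have error greater than $\theta/4$. This has probability at most $4^{-u}$, which gives both claims. ∎

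### EC.3.1. Proof of Proposition 3

We take $n_0$ large enough that $h\ge1$, $2^n\ge M$, and the inequalities below hold for all $n\ge n_0$. This choice depends only on $m$ and $d$. The definition of $h$ gives
$$(d+1)h\le n/4,\qquad2s(d+1)h\le n/4. \tag{EC.8}$$

**Part (i).** A coarse band has at most $2^{n-(d+1)h}$ cells. A fine band has at most $2^{n/2}\le2^{n-(d+1)h}$ resolved cells. Stages 1 and 3 thus involve at most $C2^{n-h}$ nodes, and they cost at most
$$CU2^{n-h}\Big(1+\frac{\sigma^2}{\epsilon_n^2}\Big)\le Cn2^{-h}\big(2^n+\sigma^22^{2mn}\big)\le CnM2^{-h}\mathcal N_n\le C\mathcal N_n.$$
The last step holds because $h$ grows linearly in $n$.

By the abort rule, Stage 2 costs at most
$$C\sum_{q=0}^JK_q\Big(1+\frac{\sigma^2}{\theta_q^2}\Big)\le CK_J+C\frac{\sigma^2K_0}{\theta_0^2}\sum_{q\ge0}(3/4)^q.$$
We have $K_0\le2^{n+1}/M$, $3^J\le3M^{1-\beta}$, and $\theta_0^2=2^{-2sn}/M$. Hence $K_J\le C2^nM^{-\beta}$ and $K_0/\theta_0^2\le C2^{2mn}$, which proves (i).

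**Part (ii), Step 1: few cells are active.** For a fine band $a$ and a cell $Q\in\mathcal D_a$, let
$$B_Q^2=\sum_{l\in\Lambda_a}2^{2s|l|}\|\Delta_lf\|_Q^2.$$
For $l\in\Lambda_a$, the cell $Q$ is a union of boxes of $\mathcal D_l$. Proposition 1 and the Cauchy–Schwarz inequality give
$$\sum_{Q\in\mathcal D_a}B_Q^2\le C\|f\|^2,\qquad\|f_a\|_Q\le C2^{-s|a|}B_Q. \tag{EC.9}$$

Call $Q$ *active* if $\|f_a\|_Q>\theta_0/4$. By (EC.8), an active cell satisfies
$$B_Q^2\ge c\,2^{-2s(n-|a|)}/M\ge c\,2^{-n/4}/M.$$
Since $\|f\|^2\le2^{n/8}$, the band has at most $CM2^{3n/8}\le2^{n/2}$ active cells. Each has volume $2^{-|a|}\le2^{-3n/4}$, so their total volume is at most $2^{-n/4}$.

**Step 2: the event $\mathcal G$.** Generate all tests to completion, and generate independently the medians at all nodes of all cells, whether or not the algorithm uses them. This does not change the distribution of its output. Let $\mathcal G$ be the event that:

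(a) for every pair $(a,q)$, the tests take at most $3K_q$ readings;

(b) no test at a point of an inactive cell accepts;

(c) every median at a node of a coarse band or of an active cell has error at most $\epsilon_n/4$.

For fixed $(a,q)$, the lengths of the tests are independent and at most $U$. By Step 1 and Lemma EC.2(ii), their mean is at most $4/3+U2^{-n/4}\le2$. There are at most $Cn$ pairs $(a,q)$, so Hoeffding's inequality bounds the probability that (a) fails by $Cn\exp(-2K_0/U^2)$.

Conditions (b) and (c) involve at most $C2^n$ tests and medians. Each fails with probability at most $4^{-U}$. Therefore
$$\mathbb P(\mathcal G^c)\le Cn\exp(-2K_0/U^2)+C2^{-(2s+1)n}\le2^{-sn}.$$
On $\mathcal G$, only active cells are flagged, the algorithm does not abort, and $\|f_a-\widehat f_a\|_Q\le C\epsilon_n$ on every resolved cell.

**Step 3: missed cells.** Fix a fine band $a$ and a cell $Q\in\mathcal D_a$. Apply Proposition 2 to $g=f_a\mathbf 1_Q$, whose components are $g_l=(\Delta_lf)\mathbf 1_Q\in\mathcal P_l$ for $l\in\Lambda_a$. This gives
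$$\|f_a\|_Q\le C\epsilon_n\big[1+B_Q(1+\kappa_Q)^s\big],$$
where $\kappa_Q=\max_qK_q\mu_{Q,q}$ and $\mu_{Q,q}=\operatorname{vol}\{z\in Q:|f_a(z)|>\theta_q\}$.

Say that $Q$ is *missed* if no test of this band at a point of $Q$ accepts. Choose $q$ attaining $\kappa_Q$. By independence and Lemma EC.2(i),
$$\mathbb P(Q\text{ is missed})\le(1-\mu_{Q,q}/2)^{K_q}\le\exp(-\kappa_Q/2).$$
Define
$$Y_a=\sum_{Q\in\mathcal D_a}B_Q^2(1+\kappa_Q)^{2s}\,\mathbf 1\{Q\text{ is missed}\}.$$
The function $(1+\kappa)^{2s}\exp(-\kappa/2)$ is bounded on $[0,\infty)$, so (EC.9) gives $\mathbb EY_a\le C\|f\|^2$.

On $\mathcal G$, every cell is either resolved or missed. Consequently,
$$\|f_a-\widehat f_a\|_\infty\le C\epsilon_n\big(1+Y_a^{1/2}\big).$$
Take expectations, apply Jensen's inequality, and sum over the at most $C$ bands. Adding the truncation error (5) proves (ii). ∎

### EC.3.2. Proof of Theorem 1

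If no admissible $n$ exists, then $N\le C(1+\sigma^2)$. In that case $\rho(N,\sigma)\ge c$, and the first claim follows from (2).

Otherwise, the gap is at most $2\|f-\widehat f\|_\infty+\epsilon_n$ on $\mathcal G$, and it is always at most $2\|f\|_\infty$. For $\|f\|\le2^{n/16}$, Proposition 3 and (2) therefore give
$$\mathbb E[\operatorname{gap}_N]\le C(1+\|f\|)\epsilon_n.$$
The condition on $\|f\|$ holds on the unit ball. For fixed $f$ and $\sigma$, it also holds for all large $N$.

It remains to show that $\epsilon_n\le C\rho(N,\sigma)$. The maximality of $n$ gives $C_1\mathcal N_n\le N<C_1\mathcal N_{n+1}\le C\mathcal N_n$. Thus one of the two terms of $\mathcal N_n$ is of order $N$.

- If $\sigma^22^{2mn}\asymp N$, then $n\asymp\log(eN/\sigma^2)$ and $\epsilon_n\asymp(\sigma^2/N)^{s/(2m)}n^{(d-1)/2}$. This is the first term of (1).
- If $2^nM^{-\beta}\asymp N$, then $n\asymp\log eN$ and $\epsilon_n\asymp N^{-s}M^{1/2-s\beta}$. Since $1/2-s\beta=(1-m)_+$, this is the second term. ∎

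## EC.4. Lower Bounds

### EC.4.1. A Hidden Peak

**Lemma EC.3.** *Let $n\ge1$, and let $G$ be an integer with $1\le G\le G_n:=\binom{n+d-1}{d-1}$. There is a smooth function $\Phi\ge0$ on $\mathbb R^d$ with $\|\Phi\|_{(m)}\le1$ and*
$$
H:=\Phi(0)=\max\Phi=cG^{1/2}2^{-sn},\qquad\int\Phi^2\le C2^{-2mn},\qquad\operatorname{vol}(\operatorname{supp}\Phi)\le2^dG2^{-n}.
$$

*Proof.* Fix a smooth function $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$. Choose a set $\Gamma$ of $G$ multi-indices with $|l|=n$, and put
$$\Psi(z)=\sum_{l\in\Gamma}\prod_{j=1}^d\psi(2^{l_j}z_j).$$
Then $\max\Psi=\Psi(0)=G$, and the support has the stated volume bound.

For $\alpha\in\{0,m\}$ and $0\le k\le k'$, the univariate inner products satisfy
$$
\begin{aligned}
\big|\langle\psi(2^k\cdot),\psi(2^{k'}\cdot)\rangle_{(\alpha)}\big|
&\le C2^{-k-k'}\int(1+\xi^2)^\alpha|\mathcal F\psi(2^{-k}\xi)|\,d\xi\\
&\le C2^{2\alpha k-k'}\le C2^{(\alpha-1/2)(k+k')}2^{-|k-k'|/2}.
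\end{aligned}
$$
Multiplying over coordinates and summing over pairs in $\Gamma$ gives $\|\Psi\|_{(\alpha)}^2\le CG2^{(2\alpha-1)n}$. Take $\Phi=cG^{-1/2}2^{-sn}\Psi$ with $c$ small enough. ∎

Fix an algorithm. We may assume that it takes exactly $N$ samples, at $x_1,\dots,x_N$. Let the noise be independent $\mathsf{Normal}(0,\sigma^2)$, and let $X$ be uniform on $\mathscr X$.

Let $\mathbb Q_1$ be the joint law of $X$, the internal randomization, and the samples when $f=\Phi(\cdot-X)$. Let $\mathbb Q_0$ be their law when $f=0$. Under $\mathbb Q_0$, the entire run is independent of $X$. For the event $A=\{\Phi(\widehat x_N-X)>H/2\}$, we therefore have
$$
\mathbb Q_0(A)\le\frac4{H^2}\int\Phi^2\le C_22^{-n},\qquad
\sup_{\|f\|\le1}\mathbb E[\operatorname{gap}_N]\ge\frac H2\,\mathbb Q_1(A^c). \tag{EC.10}
$$
For $\sigma>0$, the chain rule for relative entropy gives
$$
\operatorname{KL}(\mathbb Q_0\|\mathbb Q_1)=\frac1{2\sigma^2}\sum_{i=1}^N\mathbb E_{\mathbb Q_0}\Phi(x_i-X)^2\le C_3\frac N{\sigma^2}2^{-2mn}. \tag{EC.11}
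$$

### EC.4.2. Proof of Theorem 2

We bound the gap below by each term of (1).

**First term.** Suppose that $\sigma>0$, and take $G=G_n\asymp n^{d-1}$. Choose the least $n\ge1$ such that $C_22^{-n}\le1/4$ and the right side of (EC.11) is at most $1/8$. Pinsker's inequality gives $\mathbb Q_1(A)\le1/2$. Since $N\ge\sigma^2$, we have $2^{2mn}\asymp N/\sigma^2$. Thus $H$ has the order of the first term of (1), and (EC.10) applies.

**Second term.** Couple the runs under $\mathbb Q_0$ and $\mathbb Q_1$ by using the same $X$, randomization, and noise. They coincide unless a design point of the run with $f=0$ lies in $X+\operatorname{supp}\Phi$. Therefore
$$\mathbb Q_1(A)\le(C_2+2^dNG)2^{-n}.$$
Take $G=1$ if $m\ge1$, and $G=G_n$ if $m<1$. Choose the least $n\ge1$ for which the right side is at most $1/2$. Then $2^n\asymp NG$ and $n\asymp\log eN$, so
$$H\asymp N^{-s}G^{1-m}\asymp N^{-s}(\log eN)^{(d-1)(1-m)_+}.$$
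Another application of (EC.10) proves the lower bound. Together with Theorem 1, it gives $\mathcal R\asymp\rho$. ∎

## EC.5. One-shot Designs and Fixed Confidence

We use the following standard consequence of the data processing inequality. For probability measures $\mathbb P,\mathbb Q$ and an event $D$,
$$\mathbb P(D)\log\frac1{\mathbb Q(D)}\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2. \tag{EC.12}$$

### EC.5.1. Proof of Theorem 3

**Lower bound.** Take $G=G_n$. For a one-shot algorithm, the design points are independent of $X$ under $\mathbb Q_1$ as well. The upper bound in (EC.11) therefore also holds for $\operatorname{KL}(\mathbb Q_1\|\mathbb Q_0)$. Choose the least $n$ for which this bound is at most $n/8$, so that $2^{2mn}\asymp N/\log N$. For large $N$, (EC.10) and (EC.12) give
$$\mathbb Q_1(A)\le\frac{n/8+\log2}{n\log2-\log C_2}\le\frac12.$$
The worst-case expected gap is at least $H/4$, which has the claimed order.

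**Upper bound.** Let $\|f\|\le1$ and fix $x\in\mathscr X$. Apply Lemma EC.1 with $g_l=\Delta_lf$. By Proposition 1 and (3), for every $\omega$,
$$\Big|f(x)-\sum_{|l|\le n}\lambda_lf\Big|\le C\epsilon_n.$$

Now average over $\omega$, using (EC.5). Each node of $\pi_l$ is an invertible affine function of $\omega$, is uniform on a box of volume $(2r)^{-d}2^{-|l|}$, and has a bounded weight. A change of variables gives
$$\mathbb E_\omega\sum_{|l|\le n}\lambda_lf=\int_{\mathscr X}k_xf,$$
where $k_x$ does not depend on $f$. The function $k_x$ is supported on the disjoint boxes $V_l$ with $n-d<|l|\le n$, and $|k_x|\le C2^n$. Hence $\int k_x^2\le CM2^n$.

Draw $N_0=\lceil(1+\sigma^2)2^{2mn}\rceil$ independent uniform points $z_i$. The estimator $N_0^{-1}\sum_iy(z_i)k_x(z_i)$ of $f(x)$ has bias at most $C\epsilon_n$ and variance at most
$$C(1+\sigma^2)M2^n/N_0\le C\epsilon_n^2.$$
Its error is therefore at most $C\epsilon_n$ with probability at least $63/64$.

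Choose a grid in $\mathscr X$ with at most $2^{Cn}$ points such that every point of $\mathscr X$ is within $2^{-sn/\zeta}$ of the grid. Repeat the experiment $\lceil C'n\rceil$ times, with $C'$ large enough, and take the median estimate at each grid point. By (EC.7) and a union bound, all these medians have error at most $C\epsilon_n$, except with probability at most $2^{-sn}$.

Return the grid point with the largest median. By (2), its expected gap is at most $C\epsilon_n$. The design is one-shot and has size of order $n2^{2mn}$. Taking the largest $n$ allowed by the budget proves the upper bound. ∎

### EC.5.2. Proof of Theorem 4

For small $\eta$, the relation $\epsilon_n\asymp\eta$ implies
$$2^{2mn}\asymp\eta^{-\frac{4m}{2m-1}}\Big(\log\frac1\eta\Big)^{\frac{2m(d-1)}{2m-1}}.$$
It thus suffices to bound the least budget above and below by constant multiples of $\sigma^22^{2mn}\log(1/\delta)$, for values of $n$ with $\epsilon_n\asymp\eta$.

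**Upper bound.** Since $2m>1$, we have $\mathcal N_n\le2\sigma^22^{2mn}$ for large $n$. By Proposition 3 and Markov's inequality, for large $n$ one run of Algorithm 1 satisfies $\|f-\widehat f\|_\infty\le C_4\epsilon_n$ with probability at least $63/64$.

Take the pointwise median of $\lceil\log_4(1/\delta)\rceil$ independent runs. By (EC.7), it satisfies the same uniform bound with probability at least $1-\delta$. On this event, a point that maximizes the median to within $\epsilon_n$ has gap at most $(2C_4+1)\epsilon_n$. Choose the least $n$ for which this is at most $\eta$. If $\eta_0$ is small, this $n$ is large enough for the preceding estimates, and $\epsilon_n\asymp\eta$.

**Lower bound.** Take $G=G_n$, and choose the largest $n$ with $H/2>\eta$. Then $\epsilon_n\asymp\eta$. For small $\eta_0$, (EC.10) gives $\mathbb Q_0(A^c)\ge1/2$. The assumed guarantee gives $\mathbb Q_1(A^c)\le\delta$. By (EC.11), (EC.12), and $\delta\le1/8$,
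$$C_3\frac N{\sigma^2}2^{-2mn}\ge\frac12\log\frac1\delta-\log2\ge\frac16\log\frac1\delta .$$
This is the required lower bound on $N$. ∎
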